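# Three-Body Scattering Without a Slope Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-body scattering trains a one-step generator on the energy distance with one real and one generated source per sample. Its convergence guarantee assumes a slope inequality and a relative tracking bound along the entire trajectory. We remove the slope inequality in two ways. For the original flow on $\mathbb R^d$ and a dense class of targets, an entropy inequality replaces it below an energy threshold that depends only on the target. The exact flow then converges at rate $o(1/t)$, without smoothness or positivity of the initial density. Next, we differentiate the same loss with respect to a displacement of the generator's Gaussian input. The resulting field still has a three-body estimator, and the coupled generator–tracker flow needs neither assumption. From a fully supported initialization it converges to every target with a finite first moment. From a Gaussian initialization, with a finite second moment, the rate is $O(d\log t/t)$, which is sharp up to the logarithm. A stochastic version with exact regressions reaches squared energy distance $\varepsilon$ in $\widetilde O(d^{9/2}\varepsilon^{-4})$ steps for every target on a cube of unit diameter.

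## 1 Introduction

Sun et al. (2026) train one-step generators by descending $\mathcal F(P)=\frac12D_E^2(P,Q)$, where $D_E$ is the energy distance to the data law $Q$. Their Theorem 1 identifies the expected regression gradient with the gradient of $\mathcal F$ at the current parameters.

Their convergence result, Theorem 3, concerns the flow with velocity $v_t+\rho e_t$. Here $v_t$ is the Wasserstein descent field, $e_t$ is the error of a learned tracker, and $\rho\in[0,1]$ is a mixing weight. The theorem assumes, for all $t\ge0$,

$$\rho\|e_t\|_{L^2(P_t)}\le\gamma\|v_t\|_{L^2(P_t)},\qquad\gamma<1,\tag{T}$$

$$\|v_t\|_{L^2(P_t)}^2\ge c\,\mathcal F(P_t)^q.\tag{S}$$

They verify the slope condition (S) only in dimension one, under a uniform-in-time lower bound on the density.

> **Problem 1.** *In arbitrary dimension, can convergence of three-body scattering be deduced from the target and the initialization alone?*

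We use relative entropy in both of its orders. For the original flow, the dissipation of $\mathrm{KL}(P_t\|Q)$ supplies what the slope lacks near the target. For a flow that moves the generator's input, $\mathrm{KL}(R\|P_t)$ controls convergence globally, where $R$ is any approximation of $Q$. Our contributions are:

- **(a) A basin determined by the target.** Theorem 1 removes (S) for the original flow after a warm start. Tracker error enters through (T) and one explicit residual.
- **(b) Global convergence with an online tracker.** Theorem 2 gives a three-body gradient identity in latent space. Theorem 3 proves that the corresponding coupled flow converges without (S), (T), or a warm start.
- **(c) A finite-step guarantee.** Theorem 4 gives a polynomial iteration bound with a single source pair per step.

**Table 1: Positioning of convergence guarantees.** Rates refer to the squared discrepancy. Appendix A gives details.

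| Result | Dynamics | Target | Main further requirement | Rate |
|---|---|---|---|---|
| Sun et al. | Tracked Wasserstein | General | (S) and (T) | Set by (S) |
| Chizat et al. | Wasserstein, torus | Positive, Sobolev | Positive Sobolev start; basin depends on its norm | Polynomial |
| Rosenzweig et al. | Wasserstein | $L^p$ density | Uniform-in-time $L^p$ bound | None |
| Lin & Rigollet | Wasserstein, closed manifold | Uniform | $C^2$ kernel | $o(1/t)$ |
| Desai et al. | Wasserstein with jumps | $L^p$ density | Second moments | None |
| **Theorem 1**, exact field | Wasserstein | Condition (3) | Basin depends only on $Q$ | $o(1/t)$ |
| **Theorem 3** | Latent, online tracker | Finite first moment | $\operatorname{supp}Q\subseteq\operatorname{supp}P_0$ | Bound (9) |

## 2 Methodology

### 2.1 Objective and Scattering Field

**Population field.** For signed measures $p,p'$ with zero mass and finite first moments, define

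$$\phi_p(x)=-\int|x-y|\,dp(y),\qquad v_p(x)=\int\frac{x-y}{|x-y|}\,dp(y),\qquad\langle p,p'\rangle=\int\phi_p\,dp'.\tag{1}$$

The fraction is zero at $x=y$. The pairing is an inner product, and (Székely & Rizzo, 2013)

$$\|p\|^2=c_d\int|\hat p(\omega)|^2|\omega|^{-d-1}d\omega,\qquad\|P-Q\|^2=D_E^2(P,Q).\tag{2}$$

For $p=P-Q$ we write $\phi$ and $v$. The potential $\phi$ is $2$-Lipschitz and is bounded by the Wasserstein distance $W_1(P,Q)$. In particular, $D_E^2\le2W_1$.

**Triplet estimator.** Given independent sources $x_{\rm r}\sim Q$ and $x_{\rm s}\sim P$, the scattering vector

$$\hat v(x)=\frac{x_{\rm r}-x}{|x_{\rm r}-x|}-\frac{x_{\rm s}-x}{|x_{\rm s}-x|}$$

has mean $v(x)$. For a current generator $g$, the frozen-target loss of Sun et al. is $\frac12\mathbb E|g_\theta(z)-g(z)-\hat v(g(z))|^2$. We work at their energy-distance endpoint $\lambda=1$ and fix the conditioning variable. All proofs are in Appendix B.

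### 2.2 Warm-Started Tracked Flow

**Formal scope.** Let $d\ge2$. Call a probability law $Q=e^{-V}dx$ *admissible* if

$$\nabla V(x)=a(x-x_0)+w(x),\qquad a>0,\quad w\in H^{(d+1)/2}(\mathbb R^d;\mathbb R^d).\tag{3}$$

The perturbation $w$ may be arbitrarily large. Every finite Gaussian mixture with one isotropic component strictly wider than all the others is admissible, because $w$ is then a Schwartz function. Admissible laws are therefore dense in $W_1$.

Write $\mathcal Au=\nabla V\cdot u-\nabla\cdot u$ for the Stein operator of $Q$.

> **Proposition 1 (Entropy substitute for the slope condition).** For each admissible $Q$ there are $\delta_Q,C_Q>0$ with the following property. Every $P$ with bounded density, finite second moment, and $\mathcal F(P)\le\delta_Q$ satisfies
> $$\frac a2\,\mathcal F(P)\le C_Q\|v\|_{L^2(P)}^2-\int\mathcal Av\,dP.\tag{4}$$

Now let $P_0$ have bounded density and finite second moment. Let $P_t$ be its image under the flow of $u_t=v_t+\rho e_t$, where $u_t$ is bounded and Lipschitz in space, locally uniformly in time. For the exact field, $\rho e_t=0$, this regularity is automatic. Rosenzweig et al. (2026, Theorem 1.2) prove that bounded initial and target densities with finite second moments give a unique global solution with such a velocity.

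> **Theorem 1 (Warm-start convergence).** If $Q$ is admissible, $\mathcal F(P_0)\le\delta_Q$, and (T) holds, then
> $$\mathcal F(P_t)\le\frac2{at}\left[\mathrm{KL}(P_0\|Q)+\frac{C_Q\mathcal F(P_0)}{1-\gamma}+\rho\int_0^t\!\!\int\mathcal Ae_s\,dP_s\,ds\right].\tag{5}$$
> For the exact field, $\mathcal F(P_t)=o(1/t)$.

The exact field covers both the population limit of instant scattering and oracle tracking. For other trackers, convergence follows whenever the last term in brackets is at most $o(t)$. The initial density may vanish on open sets and be arbitrarily concentrated, and neither affects $\delta_Q$.

### 2.3 Latent Scattering Field

**Latent estimator.** Let $\Gamma=N(0,I_m)$, let $g:\mathbb R^m\to\mathbb R^d$ be Lipschitz, and set $P=g_\#\Gamma$. From now on, $d\ge1$ and $Q$ is any law with finite first moment.

Draw $z,z'\sim\Gamma$ and $\alpha\sim\mathcal U(0,1)$ independently of each other and of the sources. Define

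$$z_\alpha=\alpha z+\sqrt{1-\alpha^2}\,z',\qquad x_{\rm p}=g(z_\alpha),\qquad\hat\xi=\nabla g(z_\alpha)^\top\hat v(x_{\rm p}).\tag{6}$$

This event has one projectile and two sources. Its vector is pulled back to latent space and assigned to the correlated input $z$. We measure input displacements in the Gaussian Sobolev norm $\|\theta\|_{H^1(\Gamma)}^2=\int(|\theta|^2+\|\nabla\theta\|_{\rm HS}^2)\,d\Gamma$.

> **Theorem 2 (Latent three-body gradient equivalence).** Let $\xi(z)=\mathbb E[\hat\xi\mid z]$ and $g_\theta(z)=g(z+\theta(z))$. At $\theta=0$, both the frozen-target loss and $\mathcal F((g_\theta)_\#\Gamma)$ have derivative $-\langle\xi,\theta'\rangle_{H^1(\Gamma)}$ in every direction $\theta'\in C_c^\infty$. Moreover, $|\xi|\le\frac\pi2W_1(P,Q)$, and
> $$\int\nabla(\chi\circ g)\cdot\xi\,d\Gamma=-\operatorname{Cov}_P(\chi,\phi)\qquad\text{for all }\chi\in C_c^1(\mathbb R^d).\tag{7}$$

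No zero-collision assumption is needed. Identity (7) says that moving the input along $\xi$ changes the output law at rate $-(\phi-\int\phi\,dP)P$, the Fisher–Rao descent direction. The generator remains a deterministic map that produces unweighted samples.

**A Jacobian-free form.** If instead $\arccos\alpha$ is uniform on $(0,\pi/2)$, the vector $-\frac\pi2(|x_{\rm p}-x_{\rm r}|-|x_{\rm p}-x_{\rm s}|)z'$ also has conditional mean $\xi(z)$. Its norm is at most $\frac\pi2|x_{\rm r}-x_{\rm s}||z'|$, regardless of the Lipschitz constant of $g$.

### 2.4 Online Tracking and Global Convergence

**Coupled dynamics.** We train the tracker $h_t$ together with the generator:

$$\begin{aligned}\partial_tg_t&=\nabla g_t\,\xi_t,&\xi_t(z)&=\mathbb E\big[\nabla g_t(z_\alpha)^\top\big((1-\rho)\hat v+\rho h_t\big)(x_{\rm p})\,\big|\,z\big],\\\partial_th_t&=\kappa_t(v_t-h_t),&h_0&=0.\end{aligned}\tag{8}$$

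The tracker equation is $L^2(P_t)$-gradient descent on the regression risk $\frac12\mathbb E|h(x_{\rm p})-\hat v(x_{\rm p})|^2$, imposed at every point. Its learning rate $\kappa_t$ is positive, $C^1$, and nondecreasing. A solution is required to have $g$ Lipschitz on each $[0,T]\times\mathbb R^m$, with the equation for $g$ holding almost everywhere.

**Initial-data quantities.** Let $\ell=\operatorname{Lip}g_0<\infty$ and $b=\iint|x-y|\,dP_0(x)\,dQ(y)$. Define

$$\Delta_t=\min\big\{\operatorname{diam}g_0(\mathbb R^m),\ 2\ell\sqrt{2m+8bt}\big\},\qquad A(t)=\inf_R\Big\{D_E^2(R,Q)+\frac2t\mathrm{KL}(R\|P_0)\Big\},$$

where $R$ ranges over laws with finite first moment.

> **Theorem 3 (Global convergence of the coupled flow).** For every $\rho\in[0,1]$, system (8) has a unique global solution.
>
> (a) If $\kappa_t\ge2\rho\Delta_t$ for all $t$, then
> $$D_E^2(P_t,Q)\le2A(t)+\frac{6D_E^2(P_0,Q)}{\kappa_0t}.\tag{9}$$
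> In this case $D_E(P_t,Q)\to0$ if and only if $\operatorname{supp}Q\subseteq\operatorname{supp}P_0$.
>
> (b) If $\rho<1$, then $\frac1t\int_0^tD_E^2(P_s,Q)\,ds\le A(t)/(1-\rho)$, however slow the tracker is.

The condition in (a) concerns a schedule chosen in advance. A constant rate suffices for bounded outputs. When $\mathrm{KL}(Q\|P_0)<\infty$, taking $R=Q$ gives an $O(1/t)$ rate with no further dependence on dimension.

> **Corollary 1 (Gaussian initialization).** In Theorem 3(a), let $m=d$ and $g_0(z)=z$. For $t\ge\sqrt d$,
> $$A(t)\le\frac1t\Big[\int|y|^2dQ+2d+2d\log\frac t{\sqrt d}\Big].$$
> If $Q=\delta_0$, then $D_E^2(P_t,Q)\ge d/(125t)$ for these $t$. If $Q$ is admissible, then after a finite time one may switch from (8) to the exact Wasserstein flow, which converges at rate $o(1/t)$.

### 2.5 Finite-Step Scattering

**Formal scope.** Suppose that $\operatorname{supp}Q$ and the range of $g_0$ lie in a common set of diameter at most one. Fix $\varepsilon\in(0,\frac12]$, and let $R$ satisfy $W_1(R,Q)\le\varepsilon$ and $\mathrm{KL}(R\|P_0)\le H$. For a universal constant $C_*$, set

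$$M=m+H+\log\frac{2+\ell}\varepsilon,\quad\Lambda=\Big\lceil\frac{C_*M^2}{\varepsilon^2}\Big\rceil,\quad r=e^{-2\Lambda},\quad\eta=\frac\varepsilon{C_*\Lambda M^{3/2}},\quad K=\Big\lceil\frac M{\eta\varepsilon}\Big\rceil.$$

> **Algorithm 1: Tracked Latent Scattering.** Set $h_0=0$. For $k=0,\dots,K-1$:
>
> 1. Draw one pair $x_{\rm r}\sim Q$, $x_{\rm s}\sim P_k=(g_k)_\#\Gamma$. Form $v_{\rm mix}=(1-\rho)\hat v+\rho h_k$.
> 2. Set $\xi_k(z)=\mathbb E_{\alpha,z'}\big[\mathbf 1\{\alpha\le e^{-r}\}\,\nabla g_k(z_\alpha)^\top v_{\rm mix}(g_k(z_\alpha))\big]$.
> 3. Define $g_{k+1}$ by $g_{k+1}(z-\eta\xi_k(z))=g_k(z)$.
> 4. Set $h_{k+1}=(1-\varepsilon)h_k+\varepsilon\hat v$.

Steps 2 and 3 are the exact solutions of two least-squares regressions with frozen targets.

> **Theorem 4 (Polynomial iteration bound).** If $C_*$ is large enough, Algorithm 1 is well defined for every $\rho\in[0,1]$, and
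> $$\frac1K\sum_{k<K}\mathbb E\,D_E^2(P_k,Q)\le40\varepsilon,\qquad K=O(M^{9/2}\varepsilon^{-4}).$$

For example, let $g_0$ apply the normal distribution function coordinatewise and divide by $\sqrt d$. Then $P_0$ is uniform on a cube of unit diameter. Split this cube into $\lceil1/\varepsilon\rceil^d$ equal subcubes, and obtain $R$ by spreading the $Q$-mass of each subcube uniformly over it. We may take $H=d\log\lceil1/\varepsilon\rceil$, so $K=\widetilde O(d^{9/2}\varepsilon^{-4})$ for every target on the cube.

## 3 Discussion

The slope $\|v\|_{L^2(P)}$ sees only the gradient of $\phi$ where the model has mass. Each of our two arguments adds information that it misses. Proposition 1 uses the divergence of $v$, which detects concentration of the model even when the field is small. Theorem 2 averages gradients over correlated latent points, which compares values of $\phi$ at distant outputs.

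## 4 Limitations

First, Theorem 1 is local, requires the tail structure (3), and gives no useful control of $\delta_Q$ as the dimension grows. For inexact trackers, we do not show that (T) alone controls the residual in (5). Second, Theorems 3 and 4 keep the objective and the three-body event but change the geometry of the update. They do not assert global convergence of the output-space Wasserstein flow. Third, Theorem 4 counts source pairs and exact regressions. It does not bound the cost of those regressions or cover a fixed neural architecture. Finally, we report no experiments.

## 5 Conclusion

The exact scattering flow needs no slope assumption near an admissible target. When the same interaction acts on the generator's Gaussian input, convergence is global, covers singular targets, and holds with a tracker trained online.

## A Related Work and Positioning

### A.1 Wasserstein Flows of Kernel Discrepancies

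Arbel et al. (2019) prove convergence of maximum mean discrepancy flows under a bound assumed along the trajectory. For energy kernels, Rosenzweig et al. (2026) prove well-posedness, the failure of global Polyak–Łojasiewicz inequalities, and convergence conditional on uniform-in-time density bounds.

The closest local result is Theorem 1.4 of Chizat et al. (2026), on the torus. It requires a positive initial density in $H^k$ with $k>d/2$, and its basin depends on that norm and on the lower bound. It gives a faster rate than ours for such data. Theorem 1 holds on $\mathbb R^d$, and its basin has neither dependence.

The use of entropy as a second Lyapunov functional for these flows is due to Lin & Rigollet (2026). They treat the uniform target and kernels that commute with the Laplacian. For admissible targets, the entropy derivative contains an additional term with no sign, and Proposition 1 shows how to absorb it. Combining relative entropy with an interaction energy also recalls the modulated free energy of Bresch et al. (2019).

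### A.2 Modified Dynamics and Fisher–Rao Geometry

Desai et al. (2026) add particle jumps and prove global convergence, without a long-time rate, for targets with an $L^p$ density and finite second moment. Theorem 3 gives rates, permits singular targets, and evolves a deterministic Lipschitz generator. Stéphanovitch & Aamari (2026) average drifting fields over Ornstein–Uhlenbeck scales in data space and obtain local convergence.

Several ingredients of our latent construction are classical. Khesin et al. (2013) and Bauer et al. (2015, 2017) relate $H^1$ metrics on diffeomorphisms to Fisher–Rao geometry. Identity (7) rests on the Gaussian covariance formula (Nourdin & Peccati, 2012). The comparator argument behind $A(t)$, including its $\log t/t$ behavior, is the mirror-flow argument used by Chizat (2019). Our contributions here are the three-body realization, the coupled tracker analysis, and the finite-step bound. The last uses the logarithmic stretching method of Crippa & De Lellis (2008) and a bilinear semigroup estimate in the spirit of Dragičević & Volberg (2006).

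## B Derivation and Theoretical Foundations

### B.1 Entropy Dissipation Near the Target

**Proof of Proposition 1.** Put $p=P-Q$ and $\sigma=(d+1)/2$. Since $\sigma>d/2$, the space $H^\sigma$ is an algebra of bounded continuous functions. Hence $Q$ has a bounded, positive, continuous density with Gaussian tails, and $p\in L^1\cap L^\infty$. It follows that $v$ is bounded and Lipschitz, with $\nabla\cdot v=(d-1)|\cdot|^{-1}*p$. Set

$$J=\int\nabla\cdot v\,dp=c_d'\int|\hat p|^2|\omega|^{1-d}d\omega\ge0,\qquad N^2=\|p\|^2+J.$$

*The entropy derivative.* Integration by parts gives $\int\mathcal Av\,dQ=0$. Symmetrizing the double integral gives

$$\int(x-x_0)\cdot v\,dp=\tfrac12\iint|x-y|\,dp(x)\,dp(y)=-\mathcal F(P).$$

Therefore

$$\int\mathcal Av\,dP=-a\mathcal F(P)-J+\int w\cdot v\,dp.\tag{10}$$

*Sobolev estimates.* Plancherel's theorem and Cauchy–Schwarz give

$$\Big|\int f\,dp\Big|\le C\|f\|_{H^\sigma}\|p\|,\qquad\Big|\int f\,dp\Big|\le C\|f\|_{H^{\sigma-1}}\sqrt J.\tag{11}$$

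Away from the origin, the Fourier transform of $v$ is a constant multiple of $\omega|\omega|^{-d-1}\hat p$. Let $v_{\rm lo}$ and $v_{\rm hi}$ be the inverse transforms of its restrictions to $|\omega|\le1$ and $|\omega|>1$. Then $\|v_{\rm hi}\|_{H^\sigma}\le C\sqrt J$, while

$$\int_{|\omega|\le1}|\omega|^{-d}|\hat p|\,d\omega\le C\|p\|\Big(\int_{|\omega|\le1}|\omega|^{1-d}d\omega\Big)^{1/2}\le C'\|p\|.$$

We have $v=v_{\rm lo}+v_{\rm hi}$, because the difference has spectrum in $\{0\}$ and vanishes at infinity. Multiplication by $e^{i\omega\cdot x}$ is bounded on $H^\sigma$, uniformly for $|\omega|\le1$. Together with the algebra property, this yields

$$\|w'\cdot v\|_{H^\sigma}\le C\|w'\|_{H^\sigma}N\qquad\text{for every }w'\in H^\sigma.\tag{12}$$

*Absorbing the last term of (10).* Let $\epsilon=\min\{a/4,1\}$. By (11), (12), and density, there is $w_1\in C_c^\infty$, depending only on $Q$, such that

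$$\Big|\int(w-w_1)\cdot v\,dp\Big|\le\frac\epsilon3N^2.$$

From here on, constants depend only on $Q$. The function $f=w_1\cdot v$ satisfies $\|f\|_{H^\sigma}\le CN$. The second bound in (11), interpolation, and Young's inequality give

$$\Big|\int f\,dp\Big|\le C\|f\|_{L^2}^{1/\sigma}N^{2-1/\sigma}\le\frac\epsilon3N^2+C'\|f\|_{L^2}^2.$$

The density of $Q$ is bounded below on $\operatorname{supp}w_1$. Applying the first bound in (11) to $f^2$, we get

$$\|f\|_{L^2}^2\le C\int f^2dQ=C\Big(\int f^2dP-\int f^2dp\Big)\le C'\big(\|v\|_{L^2(P)}^2+\|p\|N^2\big).$$

Altogether,

$$\int w\cdot v\,dp\le\Big(\frac{2\epsilon}3+C_Q\|p\|\Big)N^2+C_Q\|v\|_{L^2(P)}^2.$$

Choose $\delta_Q$ so that $C_Q\sqrt{2\delta_Q}\le\epsilon/3$. Since $\epsilon N^2\le\frac a2\mathcal F(P)+J$, identity (10) gives (4). ∎

**Proof of Theorem 1.** A bounded Lipschitz velocity preserves boundedness of the density and finiteness of the second moment on finite time intervals. Differentiation along characteristics and (T) give

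$$\frac d{dt}\mathcal F(P_t)=-\int v_t\cdot u_t\,dP_t\le-(1-\gamma)\|v_t\|_{L^2(P_t)}^2.$$

Thus $\mathcal F(P_t)$ is nonincreasing and (4) holds at all times. Also, $\int_0^\infty\|v_t\|_{L^2(P_t)}^2dt\le\mathcal F(P_0)/(1-\gamma)$.

By Liouville's formula, the log-density changes at rate $-\nabla\cdot u_t$ along almost every characteristic. Hence

$$\mathrm{KL}(P_t\|Q)-\mathrm{KL}(P_0\|Q)=\int_0^t\!\!\int\mathcal A(v_s+\rho e_s)\,dP_s\,ds.$$

Integrate (4) and use $\mathrm{KL}(P_t\|Q)\ge0$. This bounds $\frac a2\int_0^t\mathcal F(P_s)\,ds$ by the bracket in (5), and monotonicity proves (5). For the exact field, $\mathcal F(P_t)$ is integrable and nonincreasing, so it is $o(1/t)$. ∎

### B.2 The Latent Field

**Gaussian estimates.** Let $O_sf(z)=\mathbb Ef(e^{-s}z+\sqrt{1-e^{-2s}}\,z')$ be the Ornstein–Uhlenbeck semigroup. It is self-adjoint on $L^2(\Gamma)$, has generator $L=\Delta-z\cdot\nabla$, and satisfies $\nabla O_s=e^{-s}O_s\nabla$. For Lipschitz $f$ with $|f|\le B$ and for $r\ge0$, put

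$$\Xi_rf=-\int_r^\infty\nabla O_sf\,ds.$$

Write $c_s=(e^{2s}-1)^{-1/2}\le(2s)^{-1/2}$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give

$$\|\nabla^jO_sf\|_{\rm HS}\le\sqrt{j!}\,c_s^jB,\qquad\|\nabla^2O_sf\|_{\rm op}\le c_s\operatorname{Lip}f.$$

Integrating in $s$ yields, for $r\le r'$,

$$\begin{aligned}|\Xi_rf|&\le\tfrac\pi2B,&|\Xi_rf-\Xi_{r'}f|&\le B\sqrt{2r'},\\\|\nabla\Xi_rf\|_{\rm HS}&\le B\log\big(1+\tfrac1{2r}\big),&\|\nabla^2\Xi_rf\|_{\rm HS}&\le B\sqrt{3/r}.\end{aligned}\tag{13}$$

If $\ell'\ge\max\{1,\operatorname{Lip}f\}$, splitting the integral at $s=1/(2\ell'^2)$ gives

$$\operatorname{Lip}\Xi_0f\le1+B+2B\log\ell'.\tag{14}$$

Let $f=\sum_jf_j$ be the Hermite expansion, so that $Lf_j=-jf_j$. Then $\Xi_rf=-\sum_{j\ge1}e^{-jr}\nabla f_j/j$. These terms are orthogonal in $H^1(\Gamma)$, and $\|\nabla f_j\|_{H^1(\Gamma)}=j\|f_j\|_{L^2(\Gamma)}$. Consequently,

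$$\nabla\cdot\Xi_rf-z\cdot\Xi_rf=O_rf-\int f\,d\Gamma,\qquad\|\Xi_rf\|_{H^1(\Gamma)}\le B,\qquad(1-L)\Xi_0f=-\nabla f.\tag{15}$$

At $r=0$ the identities hold weakly.

We also use the entropy inequality $\int G\,d\nu\le\mathrm{KL}(\nu\|\Gamma)+\log\int e^Gd\Gamma$. For any unit vector $\omega$, the choices $G=|z|^2/4$ and $G=(\omega\cdot z)^2/4$ give

$$\int|z|^2d\nu\le4\mathrm{KL}(\nu\|\Gamma)+2m,\qquad\int(\omega\cdot z)^2d\nu\le4\mathrm{KL}(\nu\|\Gamma)+2.\tag{16}$$

**Proof of Theorem 2.** The Jacobian of a Lipschitz map vanishes almost everywhere on each level set. The chain rule for $|g(z)-y|$ therefore holds almost everywhere, including at collisions. By Fubini's theorem, for every $p$ as in (1),

$$\nabla(\phi_p\circ g)=-\nabla g^\top v_p(g)\quad\text{a.e.}$$

The substitution $\alpha=e^{-s}$ now gives

$$\mathbb E\big[\nabla g(z_\alpha)^\top v_p(g(z_\alpha))\mid z\big]=\Xi_0(\phi_p\circ g).\tag{17}$$

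Inserting $\mathbf 1\{\alpha\le e^{-r}\}$ replaces $\Xi_0$ by $\Xi_r$.

Thus $\xi=\Xi_0f$ with $f=\phi\circ g$, and (13) bounds $|\xi|$. Testing the first identity in (15) against $\chi\circ g$ gives (7).

The difference quotients of both objectives are bounded because $g$ is Lipschitz, and collisions contribute zero as above. Dominated convergence and the symmetry of the model–model term show that both derivatives equal $\int\nabla f\cdot\theta'\,d\Gamma$. By the last identity in (15), this is $-\langle\xi,\theta'\rangle_{H^1(\Gamma)}$. ∎

The Jacobian-free form follows from $\nabla O_sf(z)=c_s\mathbb E[f(z_\alpha)z'\mid z]$ at $\alpha=e^{-s}$, together with $c_s\,ds=d(\arccos e^{-s})$.

### B.3 The Coupled Flow

**Proof of Theorem 3.**

*Step 1: transport with a prescribed potential.* On $[0,T]$, let $\psi_t$ be $2$-Lipschitz, bounded by $B>0$, and continuous in $t$ for the supremum norm. We solve

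$$\partial_tg_t=\nabla g_t\,\Xi_0(\psi_t\circ g_t).\tag{18}$$

Put $c=1+B+2B\log(1+2\ell)$. Consider the closed set of fields $\zeta\in C([0,T];C_b)$ with $\operatorname{Lip}\zeta_t\le ce^{2Bt}$.

The unique Lipschitz solution of $\partial_tg=\nabla g\,\zeta$ is $g_t^\zeta=g_0\circ Z_t^{-1}$, where $Z$ is the flow of $-\zeta$. It satisfies $\operatorname{Lip}g_t^\zeta\le\ell\exp\int_0^tce^{2Bs}ds$. By (14),

$$\operatorname{Lip}\Xi_0(\psi_t\circ g_t^\zeta)\le c+c(e^{2Bt}-1)=ce^{2Bt}.$$

So the map $\zeta\mapsto\Xi_0(\psi\circ g^\zeta)$ preserves the set. By (13) and Grönwall's inequality for backward characteristics,

$$\|\Xi_0(\psi_t\circ g_t^\zeta)-\Xi_0(\psi_t\circ g_t^{\zeta'})\|_\infty\le C_T\int_0^t\|\zeta_s-\zeta'_s\|_\infty ds.$$

Some iterate of the map is therefore a contraction, which gives a solution of (18). Every Lipschitz solution has a bounded Lipschitz field by (13) and (14). The same integral estimate then proves uniqueness.

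*Step 2: the output law.* Test (18) against $\chi\in C_c^1$ and use (15). This gives

$$P_t=P_0-\int_0^t\Big(\psi_s-\int\psi_s\,dP_s\Big)P_s\,ds.$$

By Grönwall's inequality in total variation, this equation has only one solution in probability measures. Hence $P_t=P^{\Psi_t}$, where $\Psi_t=\int_0^t\psi_s\,ds$ and $P^\Psi\propto e^{-\Psi}P_0$.

*Step 3: closing the system.* Consider

$$\dot\Psi=\phi_{\tilde p},\qquad\dot n=\kappa_t(p-n),\qquad p=P^\Psi-Q,\qquad\tilde p=(1-\rho)p+\rho n,\tag{19}$$

with $\Psi_0=0$ and $n_0=0$. Here $\Psi\in C_b(\mathbb R^d)$, and $n$ lies in the Banach space of zero-mass measures with norm $\int(1+|y|)\,d|n|$. Since $\|\phi_p\|_\infty\le\int|y|\,d|p|$, the right side is Lipschitz on bounded sets. There is thus a unique maximal solution.

The measure $n_t+Q$ is an average of $Q$ and the earlier laws $P^{\Psi_s}$. Hence $\tilde p+Q$ is a probability measure, and $\psi_t=\phi_{\tilde p_t}$ is $2$-Lipschitz. For $Y\sim Q$, the triangle inequality gives

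$$\psi_t(x')-\psi_t(x)\le\mathbb E|x'-Y|-\mathbb E|x-Y|+|x-x'|\le2\mathbb E|x'-Y|.$$

Jensen's inequality then yields

$$\log\frac{dP^{\Psi_t}}{dP_0}(x)\le\int\Psi_t\,dP_0-\Psi_t(x)\le2bt.\tag{20}$$

This bounds $p$, $n$, and $\Psi$ on finite intervals, so the solution of (19) is global.

Apply Steps 1 and 2 to $\psi_t$ and set $h_t=v_{n_t}$. By (17), this solves (8).

Conversely, take any solution of (8). Its tracker is $v_{n_t}$, with $n_t$ the corresponding average of its own discrepancies. Its laws are $W_1$-continuous, so its mixed potential satisfies the assumptions of Step 1. By Step 2 it produces a solution of (19). Uniqueness for (19) and (18) now gives uniqueness for (8).

*Step 4: an integrated bound.* Let $\mathrm{KL}(R\|P_0)<\infty$, and put $G_t=(1-\rho)\|p_t\|^2+\rho\|n_t\|^2$. Convexity gives $\|\tilde p_t\|^2\le G_t$. The formula $P_t=P^{\Psi_t}$ gives

$$\frac d{dt}\mathrm{KL}(R\|P_t)=\int\psi_t\,d(R-P_t)=\langle\tilde p,R-Q\rangle-(1-\rho)\|p\|^2-\rho\langle n,p\rangle.$$

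Since $\kappa_t$ is nondecreasing,

$$\frac d{dt}\frac{\rho\|n\|^2}{2\kappa_t}\le\rho\langle n,p\rangle-\rho\|n\|^2.$$

The cross terms cancel. The sum of the two derivatives is at most

$$\langle\tilde p,R-Q\rangle-G_t\le\tfrac12\|R-Q\|^2-\tfrac12G_t.$$

Integrating and minimizing over $R$, we obtain

$$\int_0^tG_s\,ds\le tA(t).\tag{21}$$

This proves (b).

*Step 5: a bound at each time.* Let $X,X'\sim P_t$ be independent. By (20), $P_t$ is the image under $g_0$ of a law with relative entropy at most $2bt$ with respect to $\Gamma$. So (16) gives $\mathbb E|X-X'|\le\Delta_t$. For any $p'$ as in (1),

$$\operatorname{Var}_{P_t}\phi_{p'}=\tfrac12\mathbb E\langle p',\delta_X-\delta_{X'}\rangle^2\le\Delta_t\|p'\|^2.$$

Put $q=p-n$ and $E_t=\|p\|^2+\rho\|q\|^2$. We have $\tilde p=p-\rho q$ and $\langle\dot p,p'\rangle=-\operatorname{Cov}_{P_t}(\phi_{\tilde p},\phi_{p'})$. Therefore

$$\tfrac12\dot E_t=\langle\dot p,p+\rho q\rangle-\rho\kappa_t\|q\|^2=-\operatorname{Var}_{P_t}\phi_p+\rho^2\operatorname{Var}_{P_t}\phi_q-\rho\kappa_t\|q\|^2\le-\tfrac12\rho\kappa_t\|q\|^2.$$

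Thus $E_t$ is nonincreasing, and $\rho\int_0^\infty\|q\|^2dt\le2\|p_0\|^2/\kappa_0$. Also, $E_t\le2G_t+3\rho\|q\|^2$. Integrating this inequality and using (21) proves (9).

*Step 6: the support condition.* Suppose $\operatorname{supp}Q\subseteq\operatorname{supp}P_0$. Approximate $Q$ in $W_1$ by a law with finitely many atoms in $\operatorname{supp}Q$. Replace each atom by $P_0$ conditioned on a small ball around it. The resulting laws $R$ have finite relative entropy and approach $Q$ in $W_1$. Hence $A(t)\to0$.

Conversely, $D_E(P_t,Q)\to0$ implies convergence against $C_c^\infty$ test functions by (2). Since $P_t\ll P_0$, the support inclusion follows. ∎

**Proof of Corollary 1.** Take $R=Q*N(0,\tau^2I)$ with $\tau=\sqrt d/t\le1$. Then $D_E^2(R,Q)\le2\tau\sqrt d$. Convexity of relative entropy gives $\mathrm{KL}(R\|P_0)\le\frac12\int|y|^2dQ+d\log(1/\tau)$. These two estimates prove the upper bound.

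For the lower bound, put $\tau=d/(8t)$. The density of $P_t$ is proportional to $e^{-|x|^2/2-\Psi_t}$, and $\Psi_t$ is $2t$-Lipschitz. Comparing the density at $x$ and $2x$ gives

$$1\ge P_t(|x|\le2\tau)\ge2^de^{-3\tau^2/2-2t\tau}P_t(|x|\le\tau)\ge\tfrac32P_t(|x|\le\tau).$$

Now $D_E^2(P_t,\delta_0)=\mathbb E[|X|+|X'|-|X-X'|]$. The integrand is nonnegative and is nondecreasing in each radius when the directions are fixed. Both radii exceed $\tau$ with probability at least $1/9$. Given this event, the two directions are independent and identically distributed, so their mean distance is at most $\sqrt2$. Hence

$$D_E^2(P_t,\delta_0)\ge\frac{(2-\sqrt2)\tau}9\ge\frac d{125t}.$$

Finally, for admissible $Q$, bound (9) gives $\mathcal F(P_t)\le\delta_Q$ after a finite time. By (20), $P_t$ has bounded density and finite second moment, so Theorem 1 applies. ∎

### B.4 The Finite-Step Recursion

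The cutoff $r$ makes each step invertible, but it discards latent features smaller than $e^{-\Lambda}$. We must show that the generator rarely develops such features. The worst-case Lipschitz bound $2\Lambda$ from (13) is too weak for this, so we prove an average bound.

> **Lemma 1 (Stretching is controlled by entropy).** Let $f$ be Lipschitz with $|f|\le1$, let $\Lambda\ge1$ be an integer, and put $\xi=\Xi_{e^{-2\Lambda}}f$. Define $\Theta(z)=\sup_{y\ne z}|\xi(y)-\xi(z)|/|y-z|$. Every probability measure $\nu$ satisfies
> $$\int\Theta\,d\nu\le75\big(m+\mathrm{KL}(\nu\|\Gamma)+\log\Lambda\big).$$

**Proof.** *One direction and one scale.* Fix a unit vector $\omega$ and $r'>0$, and set $Z=\int_{r'}^\infty\partial_\omega^2O_sf\,ds$. This function is smooth and bounded, with bounded derivatives. Let $\varrho\propto e^{\pm Z/8}$ be a probability density with respect to $\Gamma$, and let $\mathcal H=\int\varrho\log\varrho\,d\Gamma$. Put

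$$f_s=O_sf,\qquad\varrho_s=O_s\varrho,\qquad I_s=\int\frac{|\nabla\varrho_s|^2}{\varrho_s}d\Gamma,\qquad J_s=\int|\nabla f_s|^2\varrho_s\,d\Gamma.$$

The entropy of $\varrho_s$ decreases to zero with derivative $-I_s$. Thus $\int_0^\infty I_s\,ds=\mathcal H$. Integration by parts gives

$$\frac d{ds}\int f_s^2\varrho_s\,d\Gamma=-2J_s-4\int f_s\nabla f_s\cdot\nabla\varrho_s\,d\Gamma\le-J_s+4I_s.$$

Since $0\le\int f_s^2\varrho_s\,d\Gamma\le1$, we get $\int_0^\infty J_s\,ds\le1+4\mathcal H$.

By commutation, self-adjointness, and integration by parts,

$$\int\varrho\,\partial_\omega^2O_{2s}f\,d\Gamma=e^{-2s}\int\partial_\omega f_s\,\big((\omega\cdot z)\varrho_s-\partial_\omega\varrho_s\big)d\Gamma.$$

Cauchy–Schwarz and (16) now yield

$$\begin{aligned}\Big|\int Z\varrho\,d\Gamma\Big|&\le2\int_0^\infty\sqrt{J_s}\,\big(\sqrt{I_s}+e^{-2s}\sqrt{4\mathcal H+2}\big)ds\\&\le2\sqrt{1+4\mathcal H}\,\big(\sqrt{\mathcal H}+\tfrac12\sqrt{4\mathcal H+2}\big)\le8\mathcal H+4.\end{aligned}$$

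By the choice of $\varrho$,

$$\log\int e^{\pm Z/8}d\Gamma=\pm\frac18\int Z\varrho\,d\Gamma-\mathcal H\le\frac12.$$

*All directions and scales.* Let $Z^*$ be the maximum of $|Z|$ over the scales $r_j=e^{-2j}$, $0\le j\le\Lambda$, and over a $1/4$-net of the unit sphere with at most $9^m$ points. The entropy inequality gives

$$\int Z^*d\nu\le8\Big(\mathrm{KL}(\nu\|\Gamma)+m\log9+\log(2\Lambda+2)+\tfrac12\Big).$$

The matrices $\nabla\Xi_{r_j}f(z)$ are symmetric, so their operator norms are at most $2Z^*(z)$.

Let $\delta=|y-z|$. If $\delta>1$, the difference quotient of $\xi$ is at most $\pi$. Otherwise, take the largest $j\le\Lambda$ with $\delta\le e^{-j}$. Taylor's formula and (13) give

$$|\Xi_{r_j}f(y)-\Xi_{r_j}f(z)|\le\big(2Z^*(z)+\tfrac{\sqrt3}2\big)\delta.$$

The remainder $\xi-\Xi_{r_j}f$ vanishes if $j=\Lambda$. If $j<\Lambda$, its supremum norm is at most $\sqrt2e^{-j}\le\sqrt2e\,\delta$. Thus $\Theta\le2Z^*+9$, and the lemma follows. ∎

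**Proof of Theorem 4.** Put $p_k=P_k-Q$ and $\hat p_k=\delta_{x_{\rm s}}-\delta_{x_{\rm r}}$, using the sources drawn at step $k$. Then $h_k=v_{n_k}$, where $n_0=0$ and $n_{k+1}=(1-\varepsilon)n_k+\varepsilon\hat p_k$.

The potential $\psi_k=(1-\rho)\phi_{\hat p_k}+\rho\phi_{n_k}$ is $2$-Lipschitz and bounded by one. By (17), $\xi_k=\Xi_rf_k$ with $f_k=\psi_k\circ g_k$.

*Step 1: entropy change in one step.* By (13), $\|\nabla\xi_k\|_{\rm HS}\le2\Lambda$. For $C_*\ge2$ we have $2\eta\Lambda\le\frac12$. So $T_k=\mathrm{id}-\eta\xi_k$ is a bi-Lipschitz diffeomorphism, and $g_{k+1}=g_k\circ T_k^{-1}$ is Lipschitz.

The matrix $\nabla\xi_k$ is symmetric, and $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$. For every $\nu$ of finite relative entropy, a change of variables and (15) give

$$\begin{aligned}\mathrm{KL}((T_k)_\#\nu\|\Gamma)-\mathrm{KL}(\nu\|\Gamma)&=\int\Big[-\log\det(I-\eta\nabla\xi_k)-\eta z\cdot\xi_k+\tfrac{\eta^2}2|\xi_k|^2\Big]d\nu\\&\le\eta\Big(\int O_rf_k\,d\nu-\int\psi_k\,dP_k\Big)+\eta^2\int\big(\|\nabla\xi_k\|_{\rm HS}^2+|\xi_k|^2\big)d\nu.\end{aligned}\tag{22}$$

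*Step 2: tracker error.* For $\nu=\Gamma$, the right side of (22) is at most $\eta^2$ by (15). The laws $P_k$ and $P_{k+1}$ are the images of $(T_k)_\#\Gamma$ and $\Gamma$ under $g_{k+1}$. By Pinsker's inequality, their total variation distance is at most $\eta/\sqrt2$. Since $D_E^2\le2$ for laws on a set of unit diameter, it follows that $\|p_{k+1}-p_k\|\le\eta$.

The lag $q_k=p_k-n_k$ satisfies

$$q_{k+1}=(1-\varepsilon)q_k+\varepsilon(p_k-\hat p_k)+(p_{k+1}-p_k).$$

The terms $p_k-\hat p_k$ are martingale differences with second moment at most $2$. Unrolling the recursion and using $\eta\le\varepsilon^3$ gives

$$\mathbb E\|q_k\|^2\le3\big[2(1-\varepsilon)^{2k}+2\varepsilon+\eta^2/\varepsilon^2\big]\le6(1-\varepsilon)^k+9\varepsilon.$$

Consequently,

$$\mathbb E\int\psi_k\,dp_k=\mathbb E\langle p_k-\rho q_k,p_k\rangle\ge\tfrac12\mathbb E\|p_k\|^2-3(1-\varepsilon)^k-5\varepsilon.\tag{23}$$

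*Step 3: a latent comparator.* Define $\nu_0=(\frac{dR}{dP_0}\circ g_0)\,\Gamma$ and $\nu_{k+1}=(T_k)_\#\nu_k$. Then $(g_k)_\#\nu_k=R$ for every $k$. Hence

$$\int f_k\,d\nu_k=\int\psi_k\,dR\le\int\psi_k\,dQ+2\varepsilon.$$

Put $H_k=\mathbb E\,\mathrm{KL}(\nu_k\|\Gamma)$, so that $H_0\le H$. Combining (22) and (23) yields

$$H_{k+1}+\frac\eta2\mathbb E\|p_k\|^2\le H_k+\eta\big[7\varepsilon+3(1-\varepsilon)^k+\mathrm I_k+\mathrm{II}_k\big],\tag{24}$$

where

$$\mathrm I_k=\mathbb E\int|O_rf_k-f_k|\,d\nu_k,\qquad\mathrm{II}_k=\eta\,\mathbb E\int\big(\|\nabla\xi_k\|_{\rm HS}^2+|\xi_k|^2\big)d\nu_k.$$

*Step 4: the two errors.* Fix $k<K$, and suppose inductively that $H_j\le20M$ for $j\le k$. We have $M\ge1$, $\eta K\le2M/\varepsilon$, and $\log\Lambda\le(4+\log(2C_*))M$. Let $\Theta_j$ be the function in Lemma 1 for $\xi_j$. Applying the lemma to each realization gives

$$\mathbb E\int\Theta_j\,d\nu_j\le c_*M\quad(j\le k),\qquad c_*=75\big(25+\log(2C_*)\big).$$

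Since $\|\nabla\xi_k\|_{\rm HS}^2\le2\Lambda\sqrt m\,\Theta_k$ and $|\xi_k|^2\le3$, it follows that

$$\mathrm{II}_k\le(2c_*+3)\,\varepsilon/C_*.$$

For $\mathrm I_k$, let $\ell_j(z)=\sup_{y\ne z}|g_j(y)-g_j(z)|/|y-z|$. We have $|T_jy-T_jz|\ge(1-\eta\Theta_j(z))|y-z|$ and $\eta\Theta_j\le\frac12$. Therefore

$$\ell_{j+1}(T_jz)\le e^{2\eta\Theta_j(z)}\ell_j(z).$$

Draw $z_0\sim\nu_0$ independently of all sources, and set $z_{j+1}=T_jz_j$. Given the sources, $z_j$ has law $\nu_j$. Markov's inequality applied to $\sum_{j<k}\Theta_j(z_j)$ gives

$$\Pr\big(\ell_k(z_k)>\ell e^{\Lambda/2}\big)\le\frac{4\eta Kc_*M}\Lambda\le\frac{8c_*}{C_*}\varepsilon.$$

The definition of $O_r$ gives

$$|O_rf_k-f_k|(z)\le\min\big\{2,\ 2\ell_k(z)e^{-\Lambda}(|z|+\sqrt{2m})\big\}.$$

By (16), $\mathbb E|z_k|^2\le82M$. Using also $\ell/\varepsilon\le e^M$, $\sqrt M\le e^M$, and $\Lambda\ge C_*M$, we obtain

$$\mathrm I_k\le\frac{16c_*}{C_*}\varepsilon+21\ell\sqrt M\,e^{-\Lambda/2}\le\Big(\frac{16c_*}{C_*}+21e^{(2-C_*/2)M}\Big)\varepsilon.$$

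Since $c_*/C_*\to0$ as $C_*\to\infty$, a universal choice of $C_*$ makes both $\mathrm I_k$ and $\mathrm{II}_k$ at most $\varepsilon$. The same bounds hold at all earlier indices.

*Step 5: closing the induction.* Summing (24) over $j\le k$ gives

$$H_{k+1}+\frac\eta2\sum_{j\le k}\mathbb E\|p_j\|^2\le H+9\varepsilon\eta K+\frac{3\eta}\varepsilon\le20M.$$

This closes the induction. Taking $k=K-1$ and using $\eta K\ge M/\varepsilon$ proves the theorem. ∎
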